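# The Optimal Rate of Convergence for Multilevel Hierarchical Problems with Error Bounds

Claude

*Autonomous unpublished manuscript*

We study $m$ nested variational inequalities for nonexpansive mappings in a Hilbert space, followed by a contraction that selects one solution. If a solution exists and every level satisfies a linear error bound, an explicit iteration converges strongly at the rate $n^{-1/(2^{m+1}-2)}$, with no boundedness assumption. In sufficiently high or infinite dimension, no deterministic or randomized method based on evaluations of the mappings has a better worst-case rate. Thus the cost of a fixed small accuracy is doubly exponential in $m$. We also find the optimal rates under growth conditions of any known orders $r_j\ge2$, both for nonexpansive mappings and for nested smooth convex minimization.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For nonexpansive mappings $S,T:C\to C$, the hierarchical problem asks for a point of
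$$\Omega=\{x\in \mathrm{Fix}(T):\langle Sx-x,y-x\rangle\le0,\ \forall y\in \mathrm{Fix}(T)\}.\tag{1.1}$$

We begin with the earlier work on this problem. Moudafi and Maingé [1, 2] approached (1.1) by adding a contraction $Q$, which selects the point $\tilde x=\mathrm{proj}_\Omega Q\tilde x$; see also Marino and Xu [3]. Yao, Cho, and Yang [4] studied the algorithm
$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)T\big(\beta_nQx_n+(1-\beta_n)x_n\big),\tag{1.2}$$
together with a version for an infinite family of mappings. Their strong convergence theorem assumes bounded iterates, conditions on the parameters that include $\beta_n/\alpha_n\to0$ and $\alpha_n^2/\beta_n\to0$, and the error bound
$$\|x-Tx\|\ge c\,\mathrm{Dist}(x,\mathrm{Fix}(T)),\quad\forall x\in C,\tag{1.3}$$
for some $c>0$. It gives no rate. Shafiei, Kungurtsev, and Mareček [5] later treated any number of levels by convex combinations of proximal-gradient mappings.

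For two levels, many rates for objective values and gap functions are now known, with and without error bounds (see, e.g., [6–9]). Zhang et al. [10] showed that, without an error bound, zero-respecting first-order methods cannot approximate the optimal upper-level value within any uniform number of steps. For a single fixed point equation, the optimal residual rate is known [11]. We know of no matching upper and lower bounds for the distance to the solution with three or more levels, even for the problem with data $T,S,Q$ that (1.2) is designed to solve.

This paper gives such bounds for every number of levels. Let $T_1,\dots,T_m:C\to C$ be nonexpansive, and let $Q:C\to C$ be a contraction with coefficient $\gamma\in[0,1)$. Put $C_0=C$ and
$$C_j=\{x\in C_{j-1}:\langle T_jx-x,y-x\rangle\le0,\ \forall y\in C_{j-1}\},\quad 1\le j\le m.\tag{1.4}$$
Assuming $C_m\ne\emptyset$, we seek the unique point
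$$\tilde x\in C_m\quad\text{such that}\quad\langle Q\tilde x-\tilde x,y-\tilde x\rangle\le0,\quad\forall y\in C_m.\tag{1.5}$$
Here $C_1=\mathrm{Fix}(T_1)$, and $C_2=\Omega$ when $T_1=T$ and $T_2=S$. The counterpart of (1.3) at level $j$ is
$$\|x-\mathrm{proj}_{C_{j-1}}T_jx\|\ge c\,\mathrm{Dist}(x,C_j),\quad\forall x\in C_{j-1}.\tag{1.6}$$
More generally, we allow growth of order $r_j\ge2$ at level $j$, as defined in (2.2), and write $R=r_1\cdots r_m$. When the dimension is large compared with $n$, the best possible worst-case distance to $\tilde x$ after $n$ evaluations has the following order.

| Mappings | Error bounds (1.6) | Growth of orders $r_j\ge 2$ |
|---|---|---|
| Nonexpansive | $n^{-1/(2^{m+1}-2)}$ | $n^{-1/(2R-2)}$ |
| Nonexpansive gradient steps on $H$ | $n^{-1/(2^m-1)}$ | $n^{-1/(R-1)}$ |

The constants in the upper and lower bounds are independent of $m$ and of the orders. In the nonexpansive case, one algorithm is optimal in its use of each of $T_1,\dots,T_m$ at the same time. For example, with error bounds for both $T$ and $S$, accuracy $\varepsilon$ costs of the order of $\varepsilon^{-6}$ evaluations of $T$ and $\varepsilon^{-2}$ evaluations of $S$. Under these two error bounds, algorithm (1.2) itself attains the optimal rate $n^{-1/6}$ for suitable parameters. We also obtain strong convergence for infinitely many levels with uniform constants.

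Several ideas come from elsewhere. Exponents that multiply along a chain of sets occur in Sturm's error bounds [12]. Restarting under growth conditions goes back to [13], iterating with outdated values is classical [14], and counting the calls to each operator separately follows [15]. The lower bound uses maxima of shifted coordinates [16], their smoothing [17], and random orthonormal systems [18]. To these we add a chain of scales that transmits the difficulty through all levels while keeping every error bound constant absolute, and a nonexpansive mapping built from one pass of a sorting procedure.

## 2. Preliminaries

We use standard facts on projections, proximal mappings, and subdifferentials from [19]. Write $T_{m+1}=Q$ and $A_j=I-T_j$. Each $A_j$ is $2$-Lipschitz and satisfies
$$\langle A_jx-A_jy,x-y\rangle\ge\tfrac12\|A_jx-A_jy\|^2.\tag{2.1}$$
Moreover, $A_{m+1}$ is strongly monotone with constant $1-\gamma$. The set $C_j=\mathrm{Fix}(\mathrm{proj}_{C_{j-1}}T_j)$ is closed and convex, and $\tilde x$ is the fixed point of the contraction $\mathrm{proj}_{C_m}Q$.

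We say that the hierarchy has *growth of orders* $r_1,\dots,r_m\ge2$ *with constant* $k>0$ if, for $1\le j\le m$,
$$\langle A_jx,x-\tilde x\rangle\ge\big(k\,\mathrm{Dist}(x,C_j)\big)^{r_j}\quad\text{whenever }x\in C_{j-1},\ \|x-\tilde x\|\le1.\tag{2.2}$$
If $A_j=\nabla f_j$, the left side is at least $f_j(x)-\min_{C_{j-1}}f_j$. Hence the usual Hölderian growth of $f_j$ on $C_{j-1}$ implies (2.2). We set
$$R_j=r_jr_{j+1}\cdots r_m,\qquad R=R_1,\qquad L=\max_{1\le j\le m+1}\|A_j\tilde x\|.$$

The first lemma relates (1.6) to growth of order two. For convex functions, compare [20].

**Lemma 2.1.** *Let $1\le j\le m$ and $C_j\neq\emptyset$, and consider the condition*
$$\langle A_jx,x-p\rangle\ge k^2\,\mathrm{Dist}(x,C_j)^2,\quad\forall x\in C_{j-1},\ p\in C_j.\tag{2.3}$$
*Then* (1.6) *implies* (2.3) *with $k=c/\sqrt2$, and* (2.3) *implies* (1.6) *with $c=k^2/(1+k^2)$.*

*Proof.* Let $x\in C_{j-1}$ and $y=\mathrm{proj}_{C_{j-1}}T_jx$. For $p\in C_j$, the projection inequality and $\langle A_jp,y-p\rangle\ge0$ give
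$$\|x-y\|^2\le\langle A_jx,x-y\rangle\le\tfrac12\|A_jx-A_jp\|^2+\tfrac12\|x-y\|^2+\langle A_jp,x-p\rangle.$$
By (2.1), $\frac12\|x-y\|^2\le\langle A_jx,x-p\rangle$. This proves the first assertion.

Now assume (2.3) and take $p=\mathrm{proj}_{C_j}y$. Since $\langle y-T_jx,y-p\rangle\le0$,
$$k^2\|y-p\|^2\le\langle A_jy,y-p\rangle\le\langle T_jx-T_jy,y-p\rangle\le\|x-y\|\,\|y-p\|.$$
Hence $\mathrm{Dist}(x,C_j)\le(1+k^{-2})\|x-y\|$. □

**Lemma 2.2.** *Let $p,y_0\in H$, and let $y_s,z_s\in H$ satisfy $\|y_s-z_s\|\le\frac14\|y_{s-1}-z_s\|$ for $s\ge1$. Let $B_s$ be the closed ball with center $z_s$ and radius $\|y_{s-1}-z_s\|$.*

(1) *If $z_s\to p$, then $\sup_{x\in B_s}\|x-p\|\to0$.*

(2) *If $\|z_s-p\|\le K2^{-s}$ for all $s$, and $D=\|y_0-p\|+3K$, then $\|y_s-p\|\le D2^{-s}$, and $\|x-p\|\le3D2^{-s}$ for all $x\in B_s$.*

*Proof.* For $x\in B_s$, the triangle inequality gives
$$\|y_s-p\|\le\tfrac14\|y_{s-1}-p\|+\tfrac54\|z_s-p\|,\qquad\|x-p\|\le\|y_{s-1}-p\|+2\|z_s-p\|.$$
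In case (1), the first inequality shows that $\{y_s\}$ is bounded and then, on taking upper limits, that $y_s\to p$. In case (2), it gives $\|y_s-p\|\le D2^{-s}$ by induction. The second inequality completes both cases. □

**Lemma 2.3** (see [21] and [22, Theorem 4.4]). *Let $F:H\to\mathbb R$ be convex, with a $2$-Lipschitz gradient and a minimizer $z$. Starting from $u_0$ and using $i\ge1$ gradient evaluations, Nesterov's accelerated method produces $u_i$ with $F(u_i)-F(z)\le4\|u_0-z\|^2/i^2$.*

A *method with $n$ evaluations of $T_1$* successively chooses $n$ points of $H$, receives the value of $T_1$ at each, and returns an $(n+1)$st point. Each point may be any measurable function of the previous answers and a random seed. All data other than $T_1$ are known to the method, and its computation and memory are unrestricted.

## 3. Main Results

We first give the algorithm and its rate, and then prove that the rate cannot be improved.

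**Algorithm 3.1.** Choose $y_0=x_0\in C$ and put $b=\lceil9/(1-\gamma)\rceil$. In stage $s=1,2,\dots$, set
$$\varepsilon=2^{-s},\qquad\delta_m=\varepsilon^2,\qquad\delta_{j-1}=\delta_j^{\,r_j}\quad(j=m,\dots,1),\tag{3.1}$$
and, for $1\le j\le m+1$,
$$a_j=2^{j-m-1},\qquad\Lambda=\sum_{i=1}^{m+1}\frac{a_i}{\delta_{i-1}},\qquad\lambda_j=\frac{a_j}{\Lambda\delta_{j-1}},\qquad\ell_j=\lceil\Lambda\delta_{j-1}\rceil.\tag{3.2}$$
Starting from $u_0=y_{s-1}$, compute
$$u_{i+1}=\sum_{j=1}^{m+1}\lambda_j\,T_j\,u_{\ell_j\lfloor i/\ell_j\rfloor},\quad0\le i<b\,\ell_{m+1},\tag{3.3}$$
and let $y_s$ be the last point obtained. Let $x_1,x_2,\dots$ be all the points computed by (3.3), in order.

Thus each step is a convex combination of values of the mappings, and the value of $T_j$ is renewed only once every $\ell_j$ steps. The algorithm uses $\gamma$ and the orders $r_j$, but not $k$ or $L$.

**Theorem 3.2.** *Let $T_1,\dots,T_m:C\to C$ be nonexpansive and let $Q:C\to C$ be a contraction with coefficient $\gamma$. Assume that $C_m\ne\emptyset$ and that* (2.2) *holds. Put*
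$$K=\frac{1+4(L+4)^2/k^2}{1-\gamma},\qquad D=\|x_0-\tilde x\|+3K.$$
*Then Algorithm 3.1 satisfies $\|y_s-\tilde x\|\le D2^{-s}$. In its first $s$ stages, it evaluates $Q$ at most $bs$ times and $T_j$ at most $4b\,2^{s(2R_j-2)}$ times, $1\le j\le m$. Moreover,*
$$\|x_n-\tilde x\|\le6\sqrt b\,D\,n^{-1/(2R-2)},\quad\forall n\ge1.\tag{3.4}$$

*Proof.* Fix a stage $s$. Since $\varepsilon\le1/2$ and $r_j\ge2$, we have $\delta_{j-1}\le\delta_j/4$. Each term in the sum defining $\Lambda$ is therefore at most half of the preceding one, so $\Lambda\delta_0\le2a_1\le1$. Consequently,
$$\ell_1=1,\qquad\lambda_{m+1}=\frac1{\Lambda\delta_m}\ge\frac{\delta_0}{\delta_m}=\varepsilon^{2R-2}.\tag{3.5}$$
The mapping $\sum_j\lambda_jT_j$ is a contraction of $C$. Let $z_s$ be its fixed point, so that $\sum_j\lambda_jA_jz_s=0$.

*Step 1. We show that*
$$\|z_s-\tilde x\|\le K2^{-s}.\tag{3.6}$$
Let $x\in C$, $\rho=\|x-\tilde x\|$, and $d_j=\mathrm{Dist}(x,C_j)$. Then $0=d_0\le d_1\le\dots\le d_m$. Suppose first that $\rho\le1$. For $j\le m$, the point $y=\mathrm{proj}_{C_{j-1}}x$ satisfies $\|y-\tilde x\|\le\rho$ and $\mathrm{Dist}(y,C_j)\ge d_j-d_{j-1}$. By (2.2),
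$$\begin{aligned}\langle A_jx,x-\tilde x\rangle&=\langle A_jy,y-\tilde x\rangle+\langle A_jy,x-y\rangle+\langle A_jx-A_jy,x-\tilde x\rangle\\&\ge\big(k(d_j-d_{j-1})\big)^{r_j}-(L+4\rho)d_{j-1}.\end{aligned}\tag{3.7}$$
Applying (1.5) to $\mathrm{proj}_{C_m}x$ gives, for any $\rho$,
$$\langle A_{m+1}\tilde x,x-\tilde x\rangle\ge-Ld_m.\tag{3.8}$$

Consider the monotone mapping
$$Vx=\sum_{j=1}^m\frac{a_j}{\delta_{j-1}}A_jx+\frac1{\delta_m}A_{m+1}\tilde x.$$
Put $M=L+4$ and $v_j=(d_j-d_{j-1})/\delta_j$. Since $d_j/\delta_j\le\sum_{i\le j}4^{i-j}v_i$ and $a_{j+1}=2^{j+1-i}a_i$, we have
$$\sum_{j=1}^ma_{j+1}\frac{d_j}{\delta_j}\le4\sum_{i=1}^ma_iv_i.$$
Combine this with (3.7) and (3.8). Using $t^{r_j}\ge t^2-1$ for $t\ge0$, and $\sum_{j\le m}a_j<1$, we obtain
$$\langle Vx,x-\tilde x\rangle\ge\sum_{j=1}^ma_j\big[(kv_j)^{r_j}-4Mv_j\big]\ge-1-\frac{4M^2}{k^2}=-(1-\gamma)K.\tag{3.9}$$

If $\rho>1$, put $x'=\tilde x+(x-\tilde x)/\rho\in C$. Monotonicity gives $\langle Vx,x-\tilde x\rangle\ge\rho\langle Vx',x'-\tilde x\rangle$. Hence, for every $x\in C$,
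$$\langle Vx,x-\tilde x\rangle\ge-(1-\gamma)K\max\{1,\rho\}.$$
At $x=z_s$, we have $Vx+\varepsilon^{-2}(A_{m+1}x-A_{m+1}\tilde x)=0$. Strong monotonicity of $A_{m+1}$ now yields $\rho^2\le K\varepsilon^2\max\{1,\rho\}$. Since $K\ge1$ and $\varepsilon\le1$, (3.6) follows.

*Step 2. We show that the stage contracts the distance to $z_s$.* Put $\ell=\ell_{m+1}$ and $\vartheta=(1-\gamma)/(6\ell)$. From (3.2),
$$\ell_j\le\ell,\qquad\lambda_{m+1}\ge\frac1\ell,\qquad\sum_{j=1}^{m+1}\lambda_j\ell_j\le\sum_{j=1}^{m+1}a_j+1\le3.$$
Since $e^t\le1+2t$ on $[0,1]$,
$$\sum_{j=1}^m\lambda_je^{\vartheta\ell_j}+\gamma\lambda_{m+1}e^{\vartheta\ell}\le1+6\vartheta-(1-\gamma)\lambda_{m+1}\le1.\tag{3.10}$$
Subtract $z_s=\sum_j\lambda_jT_jz_s$ from (3.3), and note that $\ell_j\lfloor i/\ell_j\rfloor\ge i+1-\ell_j$. Induction using (3.10) gives
$$\|u_i-z_s\|\le e^{-\vartheta i}\|u_0-z_s\|.$$
As $e^{-\vartheta b\ell}\le e^{-3/2}<1/4$, Lemma 2.2 applies. Thus $\|y_s-\tilde x\|\le D2^{-s}$, and every point of stage $s$ lies within $3D2^{-s}$ of $\tilde x$.

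*Step 3. We count the evaluations.* Stage $s$ evaluates $Q$ exactly $b$ times. Since $\Lambda\delta_m\ge1$, we have $\ell\le2\Lambda\delta_m$. The number of evaluations of $T_j$ in this stage is therefore
$$\lceil b\ell/\ell_j\rceil\le2b\,\delta_m/\delta_{j-1}+1\le3b\,2^{s(2R_j-2)}.$$
Summing over the stages gives the stated counts. Because $\ell_1=1$, a point $x_n$ of stage $s$ has $n\le4b\,2^{s(2R-2)}$. Hence $2^{-s}\le2\sqrt b\,n^{-1/(2R-2)}$, which proves (3.4). □

For nested convex minimization, acceleration doubles the exponent.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, suppose that $C=H$ and $T_j=I-\nabla f_j$ for differentiable convex functions $f_1,\dots,f_{m+1}$. In stage $s$, replace* (3.3) *by $\lceil12(1-\gamma)^{-1/2}2^{s(R-1)}\rceil$ steps of Nesterov's method for $\sum_j\lambda_jf_j$, started at $y_{s-1}$. Let $\hat x_n$ be the last of the points $y_s$ available after $n$ steps. Then*
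$$\|\hat x_n-\tilde x\|\le52(1-\gamma)^{-1/2}D\,n^{-1/(R-1)},\quad\forall n\ge1.$$

*Proof.* The function $\sum_j\lambda_jf_j$ has a $2$-Lipschitz gradient and minimizer $z_s$. By (3.5), it is strongly convex with constant $(1-\gamma)2^{-s(2R-2)}$. Lemma 2.3 gives
$$\|y_s-z_s\|^2\le\tfrac8{144}\|y_{s-1}-z_s\|^2.$$
Thus $\|y_s-\tilde x\|\le D2^{-s}$ by (3.6) and Lemma 2.2. If $s$ is the first stage not completed after $n$ steps, then $n\le26(1-\gamma)^{-1/2}2^{s(R-1)}$ and $\|\hat x_n-\tilde x\|\le2D2^{-s}$. The result follows. □

The next theorem shows that both rates are optimal, even when all upper levels are elementary and known in advance.

**Theorem 3.4.** *Let $m,n\ge1$ and $r_1,\dots,r_m\ge2$. Let $C=H$ be separable, with $m+10^7n^8\le\dim H\le\infty$. There are translations $T_2,\dots,T_m$ and a constant mapping $Q$ such that the following hold for every method with $n$ evaluations of $T_1$.*

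(a) *For some nonexpansive $T_1$, the output $\hat x$ satisfies, with probability at least $1/2$,*
$$\|\hat x-\tilde x\|\ge\tfrac1{16}\,n^{-1/(2R-2)}.$$

(b) *For some proximal mapping $T_1=I-\nabla f_1$, with $f_1$ convex, the output satisfies, with probability at least $1/2$,*
$$\|\hat x-\tilde x\|\ge\tfrac1{32}\,n^{-1/(R-1)}.$$
*This holds even if each evaluation also returns the value of $f_1$.*

*In both cases $C_m\ne\emptyset$, $\|\tilde x\|\le1$, $L\le2$, and* (2.2) *holds with $k=1/8$. At every level with $r_j=2$, the error bound* (1.6) *holds with $c=1/65$.*

*Proof.* We treat both cases together. The solution will be spread over many hidden orthonormal directions, of which each evaluation reveals at most one.

*Step 1. The sets.* Put $N=4n$. Let $\kappa=1$ in case (a) and $\kappa=\sqrt N$ in case (b). Define
$$\varepsilon=(\kappa^2N)^{-1/(2R-2)},\quad\delta_m=\varepsilon^2,\quad\delta_{j-1}=\delta_j^{\,r_j},\quad\sigma=\varepsilon^R,\quad h=\sigma/N.$$
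Then
$$\sigma^2=\delta_1^{\,r_1},\qquad\sigma\le\delta_1\le\dots\le\delta_m<1,\qquad\kappa^2N\sigma^2=\delta_m.\tag{3.11}$$

Write $H=X\oplus\mathbb R\oplus\mathbb R^m$, with points $z=(\xi,w,t)$, and let $q_j$ be the unit vector of the coordinate $t_j$. Take orthonormal vectors $e_1,\dots,e_N\in X$, to be chosen in Step 5, and write $\xi^i=\langle\xi,e_i\rangle$. Let $G$ be the closed convex set defined by
$$\|\xi\|\le1,\qquad\xi^i\ge-h\ \ (1\le i\le N),\qquad w,t_1,\dots,t_m\ge0,\qquad\frac w\sigma+\sum_{j=1}^m\frac{t_j}{\delta_j}=1.\tag{3.12}$$
Put
$$g(z)=\max\Big\{0,\ \max_{1\le i\le N}\big(w-\xi^i/\kappa-ih\big)\Big\},$$
$$F_j=\{z\in G:g(z)=0,\ t_1=\dots=t_{j-1}=0\},\quad1\le j\le m.$$
On $G$ we have $0\le g\le w\le\sigma$. The point
$$x_*=(\xi_*,\sigma,0),\qquad\xi_*=\kappa\sum_{i=1}^N(\sigma-ih)e_i,\tag{3.13}$$
has $\xi_*^N=0$ and $0\le\xi_*^i\le\kappa\sigma$. Hence $\|x_*\|^2\le\kappa^2N\sigma^2<1$, and $x_*$ belongs to every $F_j$.

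*Step 2. The mappings.* Set $T_jz=z-q_{j-1}$ for $2\le j\le m$, and $Qz=-q_m$. These are the gradient steps for $f_j(z)=t_{j-1}$ and $f_{m+1}(z)=\frac12\|z+q_m\|^2$.

Let $\tau=0$ in case (a) and $\tau=\sigma/2$ in case (b). For $z\in H$, let $Jz$ be the minimizer of
$$\tfrac12\|z-y\|^2+\tau g(y),\quad y\in G.\tag{3.14}$$

In case (b), put $T_1=J$ and let $f_1(z)$ be the minimum in (3.14). Then $f_1$ is a Moreau envelope, so it is convex and $T_1=I-\nabla f_1$.

In case (a), $J=\mathrm{proj}_G$. Let $U_i=2\,\mathrm{proj}_{H_i}-I$, where $H_i$ is the half-space $\{w\le\xi^i+ih\}$. The mapping $U_i$ is nonexpansive. It replaces $w$ by $\min\{w,\xi^i+ih\}$, adds to $\xi^i$ the amount removed from $w$, and changes nothing else. Put
$$U=U_N\cdots U_1,\qquad T_1=\tfrac12(I+U)J.$$
As in one pass of a sorting procedure, the $w$-coordinate records a running minimum. Thus $U$ lowers the $w$-coordinate of any point $y$ by exactly $g(y)$, and so $\|y-Uy\|\ge g(y)$.

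In both cases $T_1$ is nonexpansive and fixes every point of $F_1$. We claim that
$$\langle A_1z,z-p\rangle\ge\Delta(z):=\tfrac12\|z-Jz\|^2+\tfrac18g(Jz)^2,\quad\forall z\in H,\ p\in F_1.\tag{3.15}$$
In case (b), convexity and $f_1(p)=0$ give $\langle A_1z,z-p\rangle\ge f_1(z)$, and $f_1\ge\Delta$ because $g\le\sigma$ on $G$. In case (a), put $y=Jz$. Then
$$\|T_1z-p\|^2\le\|y-p\|^2-\tfrac14\|y-Uy\|^2\le\|z-p\|^2-2\Delta(z),$$
while $2\langle A_1z,z-p\rangle\ge\|z-p\|^2-\|T_1z-p\|^2$. This proves (3.15). Since $\Delta$ vanishes only on $F_1$, we get $C_1=\mathrm{Fix}(T_1)=F_1$.

For $j\ge2$, the set $C_j$ consists of the minimizers of $t_{j-1}$ on $C_{j-1}$. By induction, $C_j=F_j$.

To identify $\tilde x$, let $z\in F_m$ and write $t_m=\theta\delta_m$. Then $w=(1-\theta)\sigma$, and $g(z)=0$ gives $\xi^i\ge\xi_*^i-\kappa\theta\sigma$. By (3.11),
$$\langle x_*+q_m,z-x_*\rangle\ge\theta\big(\delta_m-\sigma^2-(N-1)\kappa^2\sigma^2\big)\ge0.$$
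Hence $\tilde x=x_*$. In particular, $\|\tilde x\|\le1$ and $L\le2$.

*Step 3. Growth and error bounds.* Let $j\ge2$ and $z\in F_{j-1}$. Write $t_{j-1}=\theta\delta_{j-1}$, where $0\le\theta\le1$. Setting $t_{j-1}$ to zero and increasing $t_j$ by $\theta\delta_j$ produces a point of $F_j$. Thus $\mathrm{Dist}(z,F_j)\le2\theta\delta_j$, and
$$\big(\tfrac12\mathrm{Dist}(z,F_j)\big)^{r_j}\le\theta\delta_{j-1}=\langle A_jz,z-p\rangle,\quad\forall p\in F_j.\tag{3.16}$$

For the first level, let $y\in G$ and $\theta=g(y)/\sigma\in[0,1]$. Decreasing $w$ by $\theta\sigma$ and increasing $t_1$ by $\theta\delta_1$ produces a point of $F_1$. Since $(\theta\delta_1)^{r_1}\le\theta^2\sigma^2$, we obtain
$$\mathrm{Dist}(y,F_1)\le2\theta\delta_1\le2g(y)^{2/r_1}.$$
Taking $y=Jz$ gives
$$\mathrm{Dist}(z,F_1)\le(2\Delta(z))^{1/2}+2(8\Delta(z))^{1/r_1}.\tag{3.17}$$
The right side is at most $8\Delta(z)^{1/r_1}$ if $\Delta(z)\le1$ or $r_1=2$. If $\Delta(z)>1$ and $\|z-\tilde x\|\le1$, the inequality $\mathrm{Dist}(z,F_1)\le8\Delta(z)^{1/r_1}$ is immediate.

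Therefore (3.15)–(3.17) prove (2.2) with $k=1/8$. They also prove (2.3) with $k=1/8$ whenever $r_j=2$. Lemma 2.1 then gives (1.6) with $c=1/65$.

*Step 4. One evaluation reveals at most one direction.* For $1\le l\le N$, define $G^l,g^l,J^l,T_1^l,f_1^l$ as above, omitting all constraints, terms, and factors $U_i$ with $i>l$. These objects depend only on $e_1,\dots,e_l$.

Put $\eta=h/8$. For $z=(\xi,w,t)$, let $\xi_\perp$ be the component of $\xi$ orthogonal to $e_1,\dots,e_{l-1}$. Suppose that
$$|\xi^i|\le\eta\|\xi_\perp\|,\quad l\le i\le N.\tag{3.18}$$
We claim that $T_1z=T_1^lz$ and, in case (b), that $f_1(z)=f_1^l(z)$.

Write $y=J^lz=(\zeta,w',t')$. The origin is interior to each constraint set for $\zeta$, so optimality in $\zeta$ gives
$$(1+\nu)\zeta=\xi+\sum_{i\le l}\Big(\mu_i+\frac{\tau\pi_i}\kappa\Big)e_i,\tag{3.19}$$
where $\nu,\mu_i\ge0$, $0\le\pi_i\le1$, and $\mu_i=0$ unless $\zeta^i=-h$.

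The component of $\zeta$ orthogonal to $e_1,\dots,e_l$ is $(\xi_\perp-\xi^le_l)/(1+\nu)$, and its norm is at most one. By (3.18), $\|\xi_\perp-\xi^le_l\|\ge\frac12\|\xi_\perp\|$. Hence
$$\frac{|\xi^i|}{1+\nu}\le2\eta=\frac h4,\quad i\ge l.$$
By (3.19), $|\zeta^i|\le h/4$ for $i>l$. Also $\zeta^l\ge-h/4$, so $\mu_l=0$ and
$$\zeta^l/\kappa\le h/4+\tau/\kappa^2\le3h/4.$$
It follows that
$$\zeta^l/\kappa+lh\le\zeta^i/\kappa+ih,\quad i>l.\tag{3.20}$$

Thus $y\in G$ and $g(y)=g^l(y)$. Since $G\subset G^l$ and $g\ge g^l$, the point $y$ also minimizes (3.14), with the same minimum value. This proves the claim in case (b). In case (a), after $U_l\cdots U_1$ has been applied to $y$, the $w$-coordinate is at most $\zeta^l+lh$. By (3.20), the remaining factors of $U$ change nothing, and the claim follows again.

*Step 5. The choice of directions.* Choose $(e_1,\dots,e_N)$ uniformly at random among the orthonormal systems in a fixed subspace of $X$ of dimension $N+128N^8$, independently of the seed. The assumption on $\dim H$ permits this.

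Consider an auxiliary run of the method in which the $l$th evaluation is answered using $T_1^l$, and also $f_1^l$ in case (b). For $1\le l\le n+1$, the $l$th point $(\xi,w,t)$ of this run depends only on the seed and $e_1,\dots,e_{l-1}$. Conditionally on these, each $e_i$ with $i\ge l$ is uniform on the unit sphere of a subspace orthogonal to $e_1,\dots,e_{l-1}$, of dimension at least $128N^8$. The conditional expectation of $(\xi^i)^2$ is therefore at most $\|\xi_\perp\|^2/(128N^8)$.

Since $\varepsilon^2\ge1/(\kappa^2N)$, (3.11) gives $\sigma\ge N^{-2}$, and so $\eta^{-2}\le64N^6$. By Markov's inequality, each inequality in (3.18) fails with probability at most $1/(2N^2)$. There are at most $N^2$ pairs $(l,i)$. Thus, with probability at least $1/2$, the $l$th point satisfies (3.18) for every $l\le n+1$. On this event, Step 4 and induction show that the auxiliary run is the true run.

Consider the output $\hat x=(\xi,w,t)$ on this event. If $\|\hat x\|>2$, its distance to $\tilde x$ exceeds one. Otherwise, for $n<i\le2n$, we have $|\xi^i|\le2\eta\le\kappa\sigma/4$, whereas $\xi_*^i\ge\kappa\sigma/2$. In either case,
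$$\|\hat x-\tilde x\|\ge\frac{\sqrt n\,\kappa\sigma}4=\frac\varepsilon8.$$
By Fubini's theorem, for some fixed $e_1,\dots,e_N$ this holds with probability at least $1/2$ over the seed. Finally, $\varepsilon=(4n)^{-1/(2R-2)}$ in case (a), and $\varepsilon=(4n)^{-1/(R-1)}$ in case (b). Since $R\ge2$, the stated bounds follow. □

**Remark 3.5.** Let $H$ be separable and infinite dimensional. Consider methods that must succeed with probability greater than $1/2$ on every problem with the constants of Theorem 3.4.

(1) Every count for $T_1,\dots,T_m$ in Theorem 3.2 has the optimal exponent. Take $T_1=\dots=T_{j-1}=I$ and apply Theorem 3.4(a) to the remaining levels. An error below $\varepsilon\le1/16$ requires at least $(1/(16\varepsilon))^{2R_j-2}$ evaluations of $T_j$, even if all other mappings are known. Algorithm 3.1 uses at most $4b(2D/\varepsilon)^{2R_j-2}$, for all $j$ simultaneously. We do not claim that the dependence on $k$, $L$, or $\gamma$ is optimal.

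(2) Even if (1.6) holds at every level with $c=1/65$, an error below $1/32$ requires more than $2^{\,2^{m+1}-2}$ evaluations in the worst case.

(3) Condition (1.3) alone gives no uniform rate for the problem treated by (1.2), whatever the method. For any $n$, take $m=2$, $r_1=2$, and $r_2$ sufficiently large. The lower bound in Theorem 3.4(a) then exceeds $1/17$.

We now return to (1.2). Its parameters can be chosen to attain the optimal rate.

**Algorithm 3.6.** Choose $x_0\in C$ and let $b=\lceil9/(1-\gamma)\rceil$. For $s=1,2,\dots$, perform $b\,2^{6s}$ steps of (1.2) with $\alpha_n=2^{-4s}$ and $\beta_n=2^{-6s}$.

**Corollary 3.7.** *Let $T_1=T$ and $T_2=S$ be nonexpansive self-mappings of $C$, and let $Q:C\to C$ be a contraction with coefficient $\gamma$. Assume that $\Omega\ne\emptyset$ and that* (1.6) *holds for $j=1,2$. Then Algorithm 3.6 satisfies $\|x_n-\tilde x\|=O(n^{-1/6})$. The exponent is optimal among all methods, in the sense of Theorem 3.4.*

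*Proof.* In stage $s$, put $\varepsilon=2^{-s}$, $\alpha=\varepsilon^4$, $\beta=\varepsilon^6$, and $a=\alpha/(1-\alpha)$. The mapping in (1.2) is a contraction with coefficient $1-(1-\alpha)(1-\gamma)\beta$. Thus the stage reduces the distance to its fixed point $z$ by a factor of at least four. With $y=z-\beta A_3z$, the fixed point equation becomes
$$A_1y+aA_2z+\beta A_3z=0.\tag{3.21}$$

Put $\rho=\|z-\tilde x\|$ and $d_j=\mathrm{Dist}(z,C_j)$. Below, $M_1,M_2,M_3$ are independent of $s$. We have $\|A_jz\|\le L+2\rho$ and $\beta\le a$. Hence (3.21) and (1.3) give
$$\max\{\|z-y\|,\|A_1y\|,d_1\}\le M_1a(1+\rho).$$
Since $\langle A_1y,y-\tilde x\rangle\ge0$, it follows that $\langle A_1y,z-\tilde x\rangle\ge-M_1^2a^2(1+\rho)^2$.

By Lemma 2.1, inequality (3.7) now holds for every $\rho$, with $r_j=2$ and $k=c/\sqrt2$. Take the inner product of (3.21) with $z-\tilde x$, and use (3.7), (3.8), and the strong monotonicity of $A_3$. This gives
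$$(1-\gamma)\beta\rho^2\le M_2a^2(1+\rho)^2+\beta L(d_2-d_1)-ak^2(d_2-d_1)^2.$$
Consequently,
$$(1-\gamma)\rho^2\le M_2\frac{a^2}\beta(1+\rho)^2+\frac{L^2}{4k^2}\,\frac\beta a\le M_3\varepsilon^2(1+\rho)^2.\tag{3.22}$$
Thus $\rho=O(2^{-s})$. By Lemma 2.2, every iterate of stage $s$ has error $O(2^{-s})$, and its index is $O(2^{6s})$. This proves the rate. Optimality is Theorem 3.4(a) with $m=2$ and $r_1=r_2=2$. □

The two terms in (3.22) correspond to the conditions $\alpha_n^2/\beta_n\to0$ and $\beta_n/\alpha_n\to0$ in [4]. The optimal parameters balance them.

Finally, because (3.6) is uniform in $m$, it also applies to an infinite hierarchy.

**Corollary 3.8.** *Let $\{T_j\}_{j\ge1}$ be nonexpansive self-mappings of $C$ with $\sup_j\|x_0-T_jx_0\|<\infty$, and let $Q:C\to C$ be a contraction with coefficient $\gamma$. Define $C_j$ by* (1.4). *Assume that $C_\infty=\bigcap_jC_j\ne\emptyset$ and that* (1.6) *holds for all $j$ with the same $c>0$. Run stage $s$ of Algorithm 3.1 with $m=s$, the mappings $T_1,\dots,T_s,Q$, and all orders equal to two. Then $\{x_n\}$ converges strongly to the unique point $p=\mathrm{proj}_{C_\infty}Qp$.*

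*Proof.* Let $\tilde x_s$ be the fixed point of $\mathrm{proj}_{C_s}Q$. Projections onto decreasing closed convex sets with nonempty intersection converge pointwise in norm to the projection onto the intersection [19]. Hence
$$(1-\gamma)\|\tilde x_s-p\|\le\|\mathrm{proj}_{C_s}Qp-p\|\longrightarrow0.$$
In particular, the constants $L$ of the finite hierarchies are bounded. By Lemma 2.1 and (3.6), $\|z_s-\tilde x_s\|=O(2^{-s})$, so $z_s\to p$. Step 2 of the proof of Theorem 3.2 and Lemma 2.2(1) now give $x_n\to p$. □

## References

[1] A. Moudafi and P.-E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[2] P.-E. Maingé and A. Moudafi, "Strong convergence of an iterative method for hierarchical fixed-point problems," *Pacific Journal of Optimization*, vol. 3, pp. 529–538, 2007.

[3] G. Marino and H. K. Xu, "Explicit hierarchical fixed point approach to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 149, pp. 61–78, 2011.

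[4] Y. Yao, Y. J. Cho, and P.-X. Yang, "An iterative algorithm for a hierarchical problem," *Journal of Applied Mathematics*, vol. 2012, Article ID 320421, 2012.

[5] A. Shafiei, V. Kungurtsev, and J. Mareček, "Trilevel and multilevel optimization using monotone operator theory," arXiv:2105.09407, 2021.

[6] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[7] P. Chen, X. Shi, R. Jiang, and J. Wang, "Penalty-based methods for simple bilevel optimization under Hölderian error bounds," in *Advances in Neural Information Processing Systems*, 2024.

[8] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, "Extragradient methods with complexity guarantees for hierarchical variational inequalities," arXiv:2512.20791, 2025.

[9] R. I. Boţ, E. Chenchene, and D. A. Hulett, "Regularized extragradient method for structured bilevel optimization in continuous and discrete time," arXiv:2608.29181, 2026.

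[10] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," in *Advances in Neural Information Processing Systems*, 2024.

[11] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the International Conference on Machine Learning*, 2022.

[12] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, vol. 10, pp. 1228–1248, 2000.

[13] A. S. Nemirovskii and Yu. E. Nesterov, "Optimal methods of smooth convex minimization," *USSR Computational Mathematics and Mathematical Physics*, vol. 25, pp. 21–30, 1985.

[14] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[15] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, pp. 201–235, 2016.

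[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[20] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Mathematics of Operations Research*, vol. 43, pp. 919–948, 2018.

[21] Yu. E. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, pp. 372–376, 1983.

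[22] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, pp. 183–202, 2009.
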